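# The Exact Asymptotic Power of Interaction in Locally Private Bandit Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally private bandit experiment is sequential if each user reports once, and fully interactive if the agent may return to users. We prove a strategic central limit theorem that identifies all limit laws of the score for both kinds of protocol. It assumes finitely many arms and a fixed budget $\epsilon$, and allows general rewards and any finite number of queries. In regular parametric models, it gives the exact asymptotic value of every finite decision problem on local alternatives.

With one parameter, interaction does not increase this value. For finite reward alphabets with full-support null laws, and for every $\epsilon$, full interaction beats sequential interaction in some such model and problem if and only if some arm has at least three possible rewards.

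At a nondegenerate tie between two optimal mechanisms, we obtain explicit answers to two testing problems. The first is the best power that an efficient two-sided test can have at an alternative where the mechanisms induce opposite drifts. The second is the $\sqrt n$ term of the optimal log error for two simple hypotheses on finite alphabets. For every $\epsilon>\log4$, three-valued rewards strictly separate non-interactive, sequential and fully interactive protocols in both problems.

## Introduction

Online experiments collect sensitive rewards from many users. Local differential privacy (LDP) protects them by randomizing each reward before it leaves the user's device. The agent still decides which arm a user receives, which mechanism is applied, and whether to ask that user again.

Zhao et al. (2024) proposed using the choice of arms to improve private tests. Building on the nonlinear limit theorems of Chen and Epstein (2022) and Chen, Feng, and Zhang (2022), they steer a statistic to a non-normal "bandit distribution" and report higher power than a normal test. This raises two questions: when does a strategy beat *every* non-interactive test, and how much can the best strategy achieve?

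Earlier work leaves two gaps. (i) The exact limit theory of Steinberger (2024) treats sequential protocols and is aimed at estimation. The representations of adaptive experiments by Hirano and Porter (2023) and Adusumilli (2023) involve neither privacy nor repeated queries. (ii) The results of Duchi and Rogers (2019) and Joseph et al. (2019) cover full interaction, but only up to constant factors. At that precision, Joseph et al. show that interaction does not help to test simple hypotheses. The separations of Joseph et al. (2019), Joseph, Mao, and Roth (2020), and Berrett and Butucea (2020) let the data domain grow. They do not determine the limiting power in a fixed model.

We study the pair

$$
S_n=\frac1{\sqrt n}\sum_{i=1}^n y(Z_i),\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{Z_i},\tag{1}
$$

where $Z_i$ is the agent's posterior about user $i$ and $y(Z_i)$ is that user's posterior mean score. In the limit, $\mu$ increases in a convex order, and $S$ is a continuous martingale whose bracket is the second moment of $\mu$. Full interaction helps because the agent can first collect the information that two mechanisms share and choose between them afterwards.

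Our contributions are as follows.

- We characterize all limit laws of (1) and all limiting decision rules in the three interaction models (Theorems 1 and 2).
- For finite alphabets, we determine when full interaction can improve on sequential interaction at first order (Theorem 3).
- At two-way ties we compute optimal powers and second-order error terms (Theorems 4 and 5). The bandit distribution appears as an exact optimum for sequential protocols, and full interaction can exceed it.

Section 1 sets up the framework. Section 2 gives the algorithm and limit theorems, and Section 3 treats hypothesis tests. Section 4 contains examples and Section 5 a discussion. Proofs are in the Appendix.

## 1 A New Framework for Interactive LDP Bandits

### Local Differential Privacy with Repeated Queries

There are $K$ arms with standard Borel reward spaces. Each of $n$ users has a potential reward for each arm. Rewards are independent, and under the null those of arm $a$ have law $P_a$. The number $K$, the laws $P_a$ and the budget $\epsilon>0$ do not depend on $n$.

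**Definition 1 ($\epsilon$-LDP bandit protocol).** The agent draws public randomness and makes a finite number of queries, which may depend arbitrarily on $n$. Each query selects a user and a randomizer on the basis of the transcript so far. At a user's first query the agent assigns an arm, and all of that user's randomizers act on the reward of this arm. Randomizers have jointly measurable densities. The protocol is $\epsilon$-LDP if changing one user's rewards changes the probability of every transcript event by a factor of at most $e^\epsilon$.

We distinguish three models.

- **F (fully interactive):** there is no further restriction.
- **S (sequential):** each user is queried at most once.
- **N (non-interactive):** the protocol is sequential, and its choices depend only on the public randomness.

Private memory between queries adds nothing, since one can use the conditional law of the next message given the reward and the transcript.

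### Posterior States

Let

$$
\mathcal Z_a=\Big\{z\in L^2(P_a): z\ge0,\ \int z\,dP_a=1,\ \operatorname{ess\,sup}z\le e^\epsilon\operatorname{ess\,inf}z\Big\}.
$$

This set is convex, and it is compact and metrizable in the weak topology. Let $\mathcal Z$ be the disjoint union of the $\mathcal Z_a$ and an isolated point $*$.

An unqueried user has state $*$. For a user assigned to arm $a$, let $\ell(x)$ be the product of the densities of that user's messages at reward $x$. The state is then $(a,z)$ with $z=\ell/\int\ell\,dP_a$.

Define $\iota:\mathcal Z\to\bigoplus_aL^2(P_a)$ by $\iota(*)=0$ and by placing $z-1$ in summand $a$ for the state $(a,z)$.

**Lemma 1.** Under the null, each state $Z_i$ lies in $\mathcal Z$ almost surely, and $\iota(Z_i)$ is a martingale in the query index. Martingale transforms belonging to different users are orthogonal.

Fix centred functions $s_a\in L^1(P_a;\mathbb R^d)$, and set

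$$
y(a,z)=\int s_az\,dP_a,\qquad y(*)=0,\qquad C(\mu)=\int yy^\top d\mu .
$$

The densities $z$ are uniformly bounded, so $y$ is bounded and continuous. In (1), the $Z_i$ are the final states.

A probability law $\nu$ on $\mathcal Z$ is a *mechanism* if $\int\iota\,d\nu=0$. Write $\mathcal M$ for the compact convex set of mechanisms. On finite alphabets, this is the geometry behind the staircase mechanisms of Kairouz, Oh, and Viswanath (2016). Martingales that move one coordinate at a time go back to Aumann and Hart (1986).

## 2 Algorithms and Theoretical Results

### The Strategic Central Limit Theorem

Write $\mu\preceq_{\rm F}\nu$ if there are $Z\sim\mu$ and $Z'\sim\nu$ such that

$$
E[\iota(Z')\mid Z]=\iota(Z)
$$

and $Z'$ has the same arm as $Z$ whenever $Z\ne*$. Write $\mu\preceq_{\rm S}\nu$ if, in addition, $Z'=Z$ whenever $Z\ne *$. Both relations are transitive, by composition of kernels, and closed, by compactness of the set of couplings.

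**Definition 2 (Scheme).** For $\mathsf m\in\{{\rm S},{\rm F}\}$, an $\mathsf m$-scheme consists of a continuous martingale $(S_t)_{0\le t\le1}$ and adapted random mechanisms $\mu_t$, indexed by rational $t\in[0,1]$, such that

$$
S_0=0,\qquad \mu_0=\delta_*,\qquad \mu_s\preceq_{\mathsf m}\mu_t\ \ (s\le t),\qquad \langle S\rangle_t=C(\mu_t).
$$

We require $\langle S\rangle$ to be Lipschitz with a deterministic constant. An N-scheme is an S-scheme in which $\mu_1$ is known at time zero and $\mu_t=(1-t)\delta_*+t\mu_1$.

The *terminal law* of a scheme is the law of $(S_1,\mu_1)$. The subscript $n$ always refers to a protocol.

Schemes are implemented by *plans*. A plan is a finite decision tree that chooses $\nu_r\succeq_{\mathsf m}\nu_{r-1}$ from the earlier values of the statistic, starting at $\nu_0=\delta_*$.

**Algorithm 1: Posterior Splitting**

1. Put every user in state $*$.
2. In round $r$, read $\nu_r$ from the plan, and take a kernel $\mathcal K$ that realizes $\nu_{r-1}\preceq_{\mathsf m}\nu_r$.
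3. For each user in state $*$, draw an arm, or no arm, from $\mathcal K(*,\cdot)$. If an arm is drawn, use the kernel conditioned on it, with $z=1$.
4. Each assigned user with state $Z$, density $z$ and reward $x$ reports $z'$ drawn from
$$\frac{z'(x)}{z(x)}\,\mathcal K(Z,dz').$$
In model S, only newly assigned users report.
5. Update the states and the statistic, and continue to the next round.

A user's message densities telescope to the final $z(x)$, so the protocol is $\epsilon$-LDP for any number of rounds.

**Theorem 1.** Let $\mathsf m\in\{{\rm N},{\rm S},{\rm F}\}$, and work under the null.

(a) Every sequence of $\mathsf m$-protocols with $n\to\infty$ has a subsequence along which $(S_n,\mu_n)$ converges to the terminal law of an $\mathsf m$-scheme.

(b) Every such terminal law is the limit, along all $n$, of public mixtures of Algorithm 1. The number of rounds may grow arbitrarily slowly, and one round suffices in model N. If $\mu_1(\mathcal V)=1$ almost surely for a closed set $\mathcal V$, all final states can be taken in $\mathcal V$.

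A diagonal argument then shows that each set of terminal laws is compact. For bounded continuous $\phi$, the optimal value of $E\phi(S_n,\mu_n)$ converges to the maximum of $E\phi(S_1,\mu_1)$ over schemes. In model S this is a control problem of the type underlying Peng's (2019) central limit theorem. In model F the available covariances also depend on the current population $\mu_t$.

### Limit Experiments

Call a model $(P_{a,\theta})$, with $\theta$ near $0\in\mathbb R^d$, *regular* if

$$
\|P_{a,\theta}-(1+\theta^\top s_a)P_a\|_{\rm TV}=o(|\theta|)\quad\text{for every }a.
$$

Differentiability in quadratic mean is sufficient. The local alternative $h$ is $\theta=h/\sqrt n$. For a scheme, put

$$
L_h=\exp\big(h^\top S_1-\tfrac12h^\top C(\mu_1)h\big).
$$

**Theorem 2.** Consider a regular model and a finite action set. Every sequence of $\mathsf m$-protocols and decision rules has a subsequence along which

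$$
P_{h/\sqrt n}(\text{action }j)\to E[L_h\,\chi_j(S_1,\mu_1)]\qquad\text{for all }h,j,
$$

for some $\mathsf m$-scheme and randomized rule $\chi$. Conversely, every such limit is attained.

A *finite decision problem* has finitely many local parameters $h$ and actions $j$, with prior-weighted utilities $U(h,j)$. By Theorem 2, its optimal value converges to

$$
v_{\mathsf m}=\max_{\mathsf m\text{-schemes}}E\max_j\sum_hU(h,j)L_h .\tag{2}
$$

**Corollary 1.** If $d=1$, every limit in Theorem 2 is attained by a non-interactive protocol with an asymptotically normal score.

For example, let two arms belong to regular families parametrized by their means, and let the sum of the means be known, as in the test of Zhao et al. Then no strategy improves on the best normal test against local alternatives.

### When Full Interaction Helps

**Theorem 3.** Fix $\epsilon>0$, finite reward alphabets and null laws $P_a$ of full support.

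(a) If every alphabet has at most two points, every fully interactive protocol can be simulated exactly by a sequential one.

(b) If some alphabet has at least three points, there are a regular two-parameter model through $(P_a)$ and a finite decision problem with $v_{\rm N}<v_{\rm S}<v_{\rm F}$.

Part (a) adapts the known optimality of randomized response for binary inputs (Kairouz, Oh, and Viswanath 2015).

## 3 Hypothesis Test

A function $f$ on $\mathcal Z$ has a *two-way tie* if the maximizers of $\int f\,d\nu$ over $\mathcal M$ are exactly

$$
\nu_\vartheta=(1-\vartheta)\nu_0+\vartheta\nu_1,\qquad 0\le\vartheta\le1,
$$

for distinct finitely supported mechanisms $\nu_0,\nu_1$.

Let $\psi=g^\top y$ for a direction $g$. The residual measures $R_j=\nu_j-\nu_0\wedge\nu_1$ have the same mass and, after normalization, the same mean $\bar\psi$ of $\psi$. Define

$$
\sigma_j^2=\int\psi^2d\nu_j,\qquad V_j=\int(\psi-\bar\psi)^2dR_j,\qquad V_c=\sigma_j^2-V_j .\tag{3}
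$$

The number $V_c\ge0$ does not depend on $j$. It is the variance that a fully interactive agent can observe before choosing between the mechanisms.

### Local Alternatives

Fix $\alpha\in(0,1)$ and put $c=\Phi^{-1}(1-\alpha/2)$. Normalize $g$ so that $\max_\nu g^\top C(\nu)g=1$.

Call a sequence of tests *efficient* if it has asymptotic level $\alpha$ and its average power at $\pm g$ tends to $P(|N(1,1)|>c)$. The Appendix shows that this is the largest possible limit.

For a standard Brownian motion $W$, $\kappa>0$ and $0<\rho\le1$, define

$$
\Pi(\rho)=P\Big(\max_{0\le t\le1}\big[W_t+\kappa\min(1,t/\rho)\big]>c\Big).
$$

**Theorem 4.** In a regular model, suppose that $(g^\top y)^2$ has a two-way tie with $\rho:=V_0=V_1>0$. Let $h$ satisfy

$$
g^\top C(\nu_1)h=\kappa=-g^\top C(\nu_0)h,\qquad\kappa>0.\tag{4}
$$

The largest limiting power at $h$ among efficient tests is

$$
\begin{aligned}
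\Pi_{\rm N}&=1-\Phi(c-\kappa)+\Phi(-c-\kappa),\\
\Pi_{\rm S}&=\Pi(1)=1-\Phi(c-\kappa)+e^{2\kappa c}\Phi(-c-\kappa),\\
\Pi_{\rm F}&=\Pi(\rho).
\end{aligned}\tag{5}
$$

We always have $\Pi_{\rm N}<\Pi_{\rm S}$, and $\Pi_{\rm S}<\Pi_{\rm F}$ exactly when $\rho<1$.

The expression for $\Pi_{\rm S}$ is the tail of the bandit distribution in Equation (18) of Zhao et al.

### Two Simple Hypotheses

Now let the alphabets be finite and the $P_a$ have full support. We test $(P_a)$ against a fixed alternative $(Q_a)$. Let $\beta_n^{\mathsf m}(\alpha)$ be the infimum of the type II error at level $\alpha$, and put

$$
f(a,z)=-\log\int z\,dQ_a,\qquad f(*)=0,\qquad D=\max_{\nu\in\mathcal M}\int f\,d\nu .
$$

For $0<r_0<r_1$, define the two-piece normal distribution function

$$
G_{r_0,r_1}(x)=\begin{cases}\dfrac{2r_0}{r_0+r_1}\Phi(x/r_0),&x\le0,\\[2mm]1-\dfrac{2r_1}{r_0+r_1}\Phi(-x/r_1),&x>0.\end{cases}
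$$

**Theorem 5.** Suppose that $f$ has a two-way tie, and compute (3) with $\psi=f-D$. Assume $\sigma_0<\sigma_1$ and $V_0>0$. Then, for every $\alpha\in(0,1)$,

$$
-\log\beta_n^{\mathsf m}(\alpha)=nD+\sqrt n\,F_{\mathsf m}^{-1}(\alpha)+o(\sqrt n),
$$

where, with $\xi$ standard normal,

$$
F_{\rm N}(x)=\min_j\Phi(x/\sigma_j),\qquad F_{\rm S}=G_{\sigma_0,\sigma_1},\qquad F_{\rm F}(x)=E\,G_{\sqrt{V_0},\sqrt{V_1}}\big(x-\sqrt{V_c}\,\xi\big).
$$

If $V_c>0$, then $F_{\rm F}<F_{\rm S}<F_{\rm N}$ everywhere. Each added form of interaction then reduces the error by a factor $e^{\Theta(\sqrt n)}$.

The sequential formula uses the timid/bold control of McNamara (1983), which Wagner, Shende, and Altuğ (2020) applied to feedback coding. The main new part is the exact answer under full interaction.

## 4 Worked Examples

Write $\lambda=e^\epsilon$.

**Two binary arms.** Let the rewards be $\pm1$ with means $\theta_L,\theta_R$, and put $\gamma=(\lambda-1)/(\lambda+1)$. Take $g=(1,1)/\gamma$ and $h=\kappa(1,-1)/\gamma$. Randomized response on arm L ties with randomized response on arm R, and $\rho=1$.

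Pulling arm L when the running sum is positive, and arm R otherwise, is therefore optimal among efficient tests, even under full interaction. This test is efficient for a common effect and has power $\Pi_{\rm S}$ against a difference between the arms.

**One three-valued arm.** Let $u_1,u_2,u_3$ be planar unit vectors at angles of $120^\circ$, and let $P_\theta(x)=(1+\theta^\top u_x)/3$.

**Corollary 2.** Let $\epsilon>\log4$. In this model there is a direction $g$ such that, for every $\kappa>0$, Theorem 4 applies to some $h$ with

$$
\rho=\frac{3}{2(e^\epsilon+2)}.
$$

There is also an alternative $Q$ to the uniform law for which Theorem 5 applies with $V_c>0$.

| Model | Best power at $h$ among efficient tests |
|---|---|
| Non-interactive | $0.516$ |
| Sequential | $0.611$ |
| Fully interactive | greater than $0.897$ |

Table 1: Values of (5) for $\alpha=0.05$, $\kappa=2$ and $e^\epsilon=13$, so that $\rho=0.1$.

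The entries are computed rather than simulated. The last uses $\kappa>c$, which gives

$$
\Pi(\rho)\ge P\Big(\max_{\rho\le t\le1}W_t\ge0\Big)=1-\frac1\pi\arctan\sqrt{\frac\rho{1-\rho}} .
$$

## 5 Discussion

For local decision problems, a fully interactive protocol reduces asymptotically to the control of one increasing population of posteriors. This gives the proposal of Zhao et al. a precise scope. Strategies cannot improve local power in a one-parameter model. With two parameters they can, and repeated queries can improve it further.

The characterization (2) is general, but our closed forms require a two-way tie. The separation at every $\epsilon$ uses a decision problem that may have more than two actions, and the explicit three-way separations for tests require $\epsilon>\log4$. We prove no convergence rate and do not treat $(\epsilon,\delta)$-privacy.

## Appendix

### A Proof of Lemma 1

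Given the rewards, the transcript density is $\prod_i\ell_i(x_i)$ times a factor that does not involve them. Privacy applies to every initial part of the transcript. Hence, for each $x,x'$, we have $\ell_i(x)\le e^\epsilon\ell_i(x')$ almost surely. Fubini's theorem gives $Z_i\in\mathcal Z$.

Fix user $i$'s reward on arm $a$ at $x$, and give all other rewards their null laws. The likelihood ratio of the resulting transcript to the null transcript is $1+\iota(Z_i)_a(x)$. It is therefore a martingale, bounded by $e^\epsilon$, for every $x$. Only one user's state changes at each query, which gives orthogonality. ∎

### B Proof of Theorem 1

**Part (a).** Let $S^k,\mu^k$ be the values of (1) after $k$ queries, and put $H^k=\sum_{j\le k}\Delta S^j(\Delta S^j)^\top$. By Lemma 1, both $S^k$ and

$$
S^k(S^k)^\top-C(\mu^k)=\frac1n\sum_{i\ne j}y(Z_i)y(Z_j)^\top
$$

are martingales.

The process $C(\mu^k)-H^k$ is also a martingale, with increments $n^{-1}(y\,\Delta y^\top+\Delta y\,y^\top)$. Summing over all queries, $\sum E|\Delta y|^2\le n\|y\|_\infty^2$. Doob's inequality gives

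$$
E\max_k\|C(\mu^k)-H^k\|^2=O(1/n).\tag{6}
$$

Let $B=\|y\|_\infty^2+1$. Let $k(t)$ be the first $k\ge0$ with $\operatorname{tr}H^k\ge Bt$, or the last query if there is none. By (6), $k(1)$ is the last query with probability tending to one.

Between $k(s)$ and $k(t)$, the trace of $H$ grows by at most $B(t-s)+O(1/n)$. Burkholder's inequality yields

$$
E|S^{k(t)}-S^{k(s)}|^4=O\big((t-s+1/n)^2\big).\tag{7}
$$

Let $\pi^n_{s,t}$ be the empirical law of the pairs of user states at $k(s)$ and $k(t)$. Pass to a subsequence along which $S^{k(t)}$, $\mu^{k(t)}$ and $\pi^n_{s,t}$ converge jointly in law for all rational $s\le t$.

By (7) and Kolmogorov's criterion, the limit $S$ extends continuously to $[0,1]$. By (6), $C(\mu_t)$ extends to an increasing Lipschitz process. Uniform integrability passes both martingale properties to the limit, in the right-continuous filtration generated by $(S,\mu)$. Thus $\langle S\rangle_t=C(\mu_t)$.

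For continuous $\varphi$ on $\mathcal Z$ and $e\in\bigoplus_aL^2(P_a)$, orthogonality shows that

$$
\int\varphi(Z)\,\langle e,\iota(Z')-\iota(Z)\rangle\,d\pi^n_{s,t}
$$

has second moment $O(1/n)$. Using countable dense families of $\varphi$ and $e$, we see that the limit of $\pi^n_{s,t}$ is almost surely a martingale coupling. The restrictions on $(Z,Z')$ in models S and F are closed, so they also pass to the limit. Hence $\mu_s\preceq_{\mathsf m}\mu_t$.

In model N, condition on the public randomness. The states are then independent, so $\mu_n$ is asymptotically equal to its conditional mean. Lindeberg's theorem shows that every limit is conditionally $N(0,C(\mu_1))$ given $\mu_1$. This is the terminal law of an N-scheme.

**Part (b).** We first treat models S and F. The idea is to delay a scheme by one step, so that each covariance is chosen before its noise is drawn.

*Step 1: finitely many rounds.* On an extension of the probability space, write $S=\int\sigma\,dW$ with $\sigma=(d\langle S\rangle/dt)^{1/2}$. Continue $W$ beyond time one, with $\sigma=0$ there. For an integer $J$, set

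$$
D_r=C(\mu_{r/J})-C(\mu_{(r-1)/J}),\quad \xi_r=\sqrt J\,(W_{(r+1)/J}-W_{r/J}),\quad \tilde S^J=\sum_{r=1}^JD_r^{1/2}\xi_r .
$$

Each $\xi_r$ is standard normal and independent of everything known at time $r/J$. The integrand of $\tilde S^J$ is $(JD_r)^{1/2}$ on $(r/J,(r+1)/J]$. By Lebesgue's differentiation theorem it converges to $\sigma$ almost everywhere, and it is bounded. Hence $\tilde S^J\to S_1$ in $L^2$.

*Step 2: a finite plan.* Fix a bounded Lipschitz function $\phi$, and take $\mathcal V=\mathcal Z$ if no restriction is required. Let $u_J(s,\nu)=\phi(s,\nu)$ if $\nu(\mathcal V)=1$, and $-\infty$ otherwise. Define

$$
u_{r-1}(s,\mu)=\max_{\nu\succeq_{\mathsf m}\mu}E\,u_r\big(s+(C(\nu)-C(\mu))^{1/2}\xi,\ \nu\big).
$$

The order is closed and $\mathcal M$ is compact, so these functions are upper semicontinuous and the maxima exist. For fixed $\mu$, each is either identically $-\infty$, or bounded and Lipschitz in $s$ with the constants of $\phi$. Backward induction gives $u_0(0,\delta_*)\ge E\phi(\tilde S^J,\mu_1)$.

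Build a plan from the root. At each node, divide a large cube into small boxes, and treat its complement as one more cell. On each cell use a maximizer for one of its points. The second moment of the statistic never exceeds $\|y\|_\infty^2$, so the value of the plan can be made arbitrarily close to $u_0(0,\delta_*)$. Choose the cell boundaries to have probability zero. This is possible because only countably many parallel hyperplanes carry mass.

We have shown that, for every $\phi$, the supremum over plans is at least $E\phi(S_1,\mu_1)$. By the Hahn–Banach theorem, the terminal law lies in the weakly closed convex hull of the Gaussian laws of plans whose leaves are supported on $\mathcal V$.

*Step 3: implementation.* Choose jointly measurable versions $z(x)$ lying between the essential bounds of $z$. The identity $\int z'(x)\mathcal K(Z,dz')=z(x)$ normalizes the reports in Algorithm 1. By Fubini's theorem, for all $x$ outside a fixed null set it holds for almost every state at every node. A user whose reward is in that null set substitutes a fixed reward outside it. Algorithm 1 is then $\epsilon$-LDP, and under the null its state transitions are given by $\mathcal K$.

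For the kernels along any fixed branch, users are independent copies of a Markov chain along which $y$ is a martingale. The increments of the statistic therefore converge jointly to independent Gaussians with covariances $C(\nu_r)-C(\nu_{r-1})$. The empirical law converges to the leaf. The event of following that branch has a boundary of probability zero.

Summing over branches proves convergence to the Gaussian law of the plan, with all final states in $\mathcal V$. Public mixtures and a sufficiently slow diagonal sequence complete the proof. For model N, approximate the law of $\mu_1$ by finitely supported laws and use one-round plans. ∎

### C Proofs of Theorem 2 and Corollary 1

The likelihood ratio of the transcript is

$$
\Lambda_{n,h}=\prod_i\int z_i\,dP_{a_i,h/\sqrt n}=\prod_i\big(1+n^{-1/2}h^\top y(Z_i)+r_{n,i}\big),
$$

where unqueried users contribute one. Regularity gives $|r_{n,i}|=o(n^{-1/2})$ uniformly. By Appendix A, the $r_{n,i}$ are terminal values of orthogonal centred martingales. Thus $\sum_ir_{n,i}\to0$ in $L^2$, and

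$$
\log\Lambda_{n,h}=h^\top S_n-\tfrac12h^\top C(\mu_n)h+o_P(1).
$$

Take a subsequence along which $(S_n,\mu_n)$ and the action converge jointly. Novikov's criterion gives $EL_h=1$, so the $\Lambda_{n,h}$ are uniformly integrable. The first assertion follows, with $\chi$ the conditional law of the limiting action.

For the converse, apply Theorem 1(b) and use $\chi(S_n,\mu_n)$ when $\chi$ is continuous. A general rule is an $L^1$ limit of continuous rules, so a diagonal sequence gives the required joint limit.

For the corollary, let $I=\max_\nu C(\nu)$. Put $\tilde S=S_1+\sqrt{I-C(\mu_1)}\,\xi$, with $\xi$ an independent standard normal. Then

$$
E\big[e^{h\tilde S-h^2I/2}\mid S_1,\mu_1\big]=L_h .\tag{8}
$$

Taking expectations shows that $\tilde S\sim N(0,I)$. By (8), the rule $E[\chi\mid\tilde S]$ has the same action probabilities in this normal shift experiment. An N-scheme with a maximizing mechanism produces that experiment. ∎

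### D Control at a Two-Way Tie

Fix a two-way tie, and let $\mathcal V$ be the union of the two supports. In model F use the quantities (3). In model S replace them by $V_j=\sigma_j^2$ and $V_c=0$. Assume $V_0,V_1>0$.

For a scheme, write $X=g^\top S$ and $\tau=\langle X\rangle$. Let $\Omega_0$ be the event that $\mu_1=\nu_\Theta$ for some $\Theta\in[0,1]$. The next lemma says that any variance observed beyond $V_c$ forces a proportional commitment to one of the mechanisms.

**Lemma 2.** There are continuous, adapted, nondecreasing processes $p,q$, starting at zero, such that

$$
V_1p_t+V_0q_t=(\tau_t-V_c)^+,\qquad (p_1,q_1)=(\Theta,1-\Theta)\ \text{ on }\Omega_0 .
$$

*Proof.* Consider a signed measure on $\mathcal V$ with zero mass and zero $\iota$-integral. A small multiple of it can be added to $\nu_{1/2}$ with either sign, so both results are maximizers. It is therefore a multiple of $\nu_1-\nu_0$. In particular, every mechanism supported on $\mathcal V$ is some $\nu_\vartheta$.

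We claim that if $\mu\preceq_{\mathsf m}\nu_\vartheta$ and $\mu\preceq_{\mathsf m}\nu_{\vartheta'}$, with $\vartheta\le\vartheta'$, then

$$
\int\psi^2d\nu_{\vartheta'}-\int\psi^2d\mu\ge(\vartheta'-\vartheta)V_1.\tag{9}
$$

Let $\mathcal K,\mathcal K'$ be the two kernels. By the first paragraph,

$$
\mathcal K'(Z,\cdot)-\mathcal K(Z,\cdot)=\gamma(Z)(\nu_1-\nu_0),\qquad\int\gamma\,d\mu=\vartheta'-\vartheta .
$$

In model F, $\mathcal K'\ge\gamma^+R_1$. In model S, $\gamma$ vanishes off $*$. At $*$ both kernels lie on the segment, so $\mathcal K'\ge\gamma^+\nu_1$. In either case the variance of $\psi$ under $\mathcal K'(Z,\cdot)$ is at least $\gamma(Z)^+V_1$. Integration proves (9).

For rational $t$, let $\vartheta_t=\min\{\vartheta:\mu_t\preceq_{\mathsf m}\nu_\vartheta\}$, with value one if the set is empty. This process is adapted and nondecreasing. On $\Omega_0$ we have $\vartheta_t\le\Theta$, and (9) gives

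$$
\tau_t\le V_c+\vartheta_tV_1+(1-\Theta)V_0.\tag{10}
$$

Define

$$
q_t=\frac1{V_0}\sup_{s\le t,\ s\in\mathbb Q}(\tau_s-V_c-\vartheta_sV_1)^+,\qquad p_t=\frac{(\tau_t-V_c)^+-V_0q_t}{V_1}.
$$

Since $\vartheta_t$ is nonnegative and nondecreasing, the increments of $V_0q$ are at most those of $(\tau-V_c)^+$. Both processes are therefore continuous and nondecreasing.

On $\Omega_0$, (10) gives $q_1\le1-\Theta$, and the term $s=1$ gives $p_1\le\Theta$. Since $\tau_1-V_c=\Theta V_1+(1-\Theta)V_0$, both are equalities. ∎

**Realizing the commitments.** Each $\nu_j$ is extreme in $\mathcal M$ and so uses a single arm. Let $m$ be the mass of $R_j$. Let $\zeta$ be the common barycentre of $R_0/m$ and $R_1/m$ if the arms agree, and let $\zeta=*$ otherwise. Put

$$
\mu^{p,q}=\begin{cases}\nu_0\wedge\nu_1+pR_1+qR_0+m(1-p-q)\delta_\zeta&\text{in model F},\\ p\nu_1+q\nu_0+(1-p-q)\delta_*&\text{in model S}.\end{cases}\tag{11}
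$$

These mechanisms increase in $p$ and $q$, and $\int\psi^2d\mu^{p,q}=V_c+pV_1+qV_0$. A scheme may thus move linearly from $\delta_*$ to $\mu^{0,0}$, and then follow any adapted nondecreasing $p,q$ whose sum grows linearly to one.

**Lemma 3.** Suppose that $\sigma_0=\sigma_1=1$, that (4) holds, and that the value $\rho=V_0=V_1$ from (3) is positive. Among $\mathsf m$-schemes with $P(\Omega_0)=1$, the maximum of $E[L_h1\{|X_1|>c\}]$ is $\Pi_{\mathsf m}$.

*Proof.* Under the law $L_h\cdot P$, the process $M=X-g^\top\langle S\rangle h$ is a martingale with bracket $\tau$. We have $\tau_1=1$ and $X_1=M_1+\kappa(2\Theta-1)$.

In model N, $M_1$ is standard normal given $\Theta$, so the optimum is at $\Theta\in\{0,1\}$.

For the other models we use the comparison idea behind bang-bang control (Beneš 1976), with $\rho=1$ in model S. Let $Y=M+\kappa(p-q)$, so that $Y_1=X_1$. Let $\tilde M=\int\operatorname{sgn}(Y)\,dM$. Tanaka's formula, Skorokhod's lemma and Lemma 2 give

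$$
\begin{aligned}
|X_1|&=\max_s\Big[\tilde M_1-\tilde M_s+\kappa\int_s^1\operatorname{sgn}(Y)\,d(p-q)\Big]\\
&\le\max_s\Big[\tilde M_1-\tilde M_s+\kappa\min\Big(1,\frac{1-\tau_s}{\rho}\Big)\Big].
\end{aligned}
$$

In the clock $\tau$, the process $\tilde M$ is a Brownian motion on $[0,1]$. Reversing time gives the bound $\Pi(\rho)$.

For equality, solve

$$
dY=dW+(\kappa/\rho)1\{t>1-\rho\}\operatorname{sgn}(Y)\,dt .
$$

Use (11) with $\tau_t=t$. After time $1-\rho$, increase $p$ when $Y>0$ and $q$ otherwise. With $\dot C=dC(\mu_t)/dt$ and an independent Brownian motion $W'$, set

$$
dS=\dot Ch\,dt+\dot Cg\,dW+(\dot C-\dot Cgg^\top\dot C)^{1/2}dW'.
$$

Girsanov's theorem removes the drift and gives the required null scheme. ∎

### E Proof of Theorem 4

Take any limit of efficient tests. As in (8), put $\tilde X=X_1+\sqrt{1-\tau_1}\,\xi$, which is standard normal. The average power at $\pm g$ is $E[\chi\,e^{-1/2}\cosh\tilde X]$.

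By the Neyman–Pearson lemma, this is at most $P(|N(1,1)|>c)$, with equality only if $\chi=1\{|\tilde X|>c\}$ almost surely. Since $\chi$ does not depend on $\xi$, equality forces $\tau_1=1$. Thus $P(\Omega_0)=1$ and $\chi=1\{|X_1|>c\}$. Conversely, every such scheme and test is efficient. Lemma 3 and Theorem 2 give (5).

The formula for $\Pi(1)$ is the law of the maximum of Brownian motion with drift. Since $e^{2\kappa c}>1$, we have $\Pi_{\rm N}<\Pi_{\rm S}$. For $\rho<1$, the event defining $\Pi(\rho)$ contains the event defining $\Pi(1)$, and their difference contains a nonempty open set of paths. Hence $\Pi(1)<\Pi(\rho)$. ∎

### F Proof of Theorem 3

**Part (a).** Arms with a single possible reward carry no information. For a binary arm, $\mathcal Z_a$ is a segment. Write a user's state as $wz^++(1-w)z^-$, with initial weight $w_0$.

At first contact, ask for a randomized response, which is $+$ with probability $w_0z^+(x)$ and $-$ with probability $(1-w_0)z^-(x)$. The agent then simulates each of this user's messages from its null law. It reweights by $w'/w$ after response $+$, and by $(1-w')/(1-w)$ after response $-$, where $w'$ is the updated weight.

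The weights telescope. Averaging over the responses gives the density $\prod_iz_i(x_i)$ with respect to the null transcript. This is the density of the original protocol given the rewards.

**Part (b).** Partition one alphabet into three nonempty cells. We use a score that is constant on cells and zero on the other arms. Averaging $z$ over cells, and sending the states of other arms to the constant density, maps schemes to schemes with the same $S$ and $C$. Three-letter schemes also embed in the original model. We may therefore assume one arm with three letters, of which letter 1 is the most probable.

*Step 1: constructing a tie.* Put $A_x=1+(\lambda-1)P(x)$ and $B_x=\lambda+1-A_x$. Then $A_2+A_3=1+B_1$. Choose spanning vectors $w_x\in\mathbb R^2$ with sum zero and

$$
|w_1|^2=A_1B_1,\qquad |w_x|^2=A_x^2\,\frac{1+A_1}{1+B_1}\quad(x=2,3).
$$

The strict triangle inequalities hold. First, $(|w_2|+|w_3|)^2=(1+A_1)(1+B_1)>|w_1|^2$. Second, $|A_2-A_3|<\min(A_1,B_1)$, so $(A_2-A_3)^2(1+A_1)<A_1B_1(1+B_1)$.

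Take the model $P_\theta(x)=P(x)+\theta^\top w_x$. Under $y/(\lambda-1)$, the set of densities becomes the hexagon with vertices $w_x/A_x$ and $-w_x/B_x$. A law with weights $A_x\alpha_x$ and $B_x\beta_x$ on these vertices is a mechanism exactly when $\alpha_x-\beta_x$ is constant in $x$. It is therefore a mixture of the following five, where $t_x=|w_x|^2/(A_xB_x)$.

| Mechanism | Nonzero coefficients | $\operatorname{tr}C/(\lambda-1)^2$ |
|---|---|---|
| Binary response to letter $x$ | $\alpha_x=\beta_x=1/(\lambda+1)$ | $t_x$ |
| Ternary response | all $\alpha_x=1/(\lambda+2)$ | $\sum t_xB_x/(\lambda+2)=1$ |
| Reversed ternary response | all $\beta_x=1/(2\lambda+1)$ | $\sum t_xA_x/(2\lambda+1)$ |

We have $t_1=1$. The inequality $t_2<1$ is equivalent to $A_2(2-A_3)<A_3(A_1+A_3-1)$, which follows from $A_2\le A_1$ and $A_3>1$. Likewise $t_3<1$. The last entry is at most $(\lambda+2)/(2\lambda+1)<1$.

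Since $|y|^2$ is strictly convex, its maximizing mechanisms are supported on vertices. It therefore has a two-way tie between the binary response $\nu_0$ to letter 1 and the ternary response $\nu_1$.

The residual $R_0$ has two atoms on the line $\mathbb Rw_1$, and $R_1$ has two atoms on opposite sides of it. Thus $C(\nu_1)-C(\nu_0)$ is a difference of rank-one matrices with distinct directions. It is nonsingular and indefinite.

Choose $g\ne0$ on which its quadratic form vanishes. Then $V_0=V_1>0$, since $g$ cannot be orthogonal to both directions. Hence $g^\top w_1\ne0$, and the common atom of $\nu_0$ and $\nu_1$ gives $V_c>0$. Scale $g$ so that $\sigma_0=\sigma_1=1$, which gives $0<\rho<1$.

The vectors $C(\nu_0)g$ and $C(\nu_1)g$ are distinct, and both have inner product one with $g$. They are therefore linearly independent, and (4) has a solution $h$.

*Step 2: constructing the decision problem.* For $\eta\ge0$, define

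$$
J_1=-2E\log(L_{e_1}L_{e_2})=E\operatorname{tr}C(\mu_1),\qquad J_2^\eta=E\big(L_g+L_{-g}+\eta L_h-2e^{-1/2}\cosh c\big)^+ ,
$$

where $e_1,e_2$ is the standard basis. Both are continuous functions of the terminal law, because the $L_h$ are uniformly bounded in $L^2$.

In all three models, $J_1$ has the same maximum, attained exactly when $P(\Omega_0)=1$. For those schemes $X_1$ is standard normal, so $J_2^0$ is a constant. Uniformly over them,

$$
J_2^\eta=J_2^0+\eta E[L_h1\{|X_1|>c\}]+o(\eta).
$$

By Lemma 3, for small $\eta>0$ the three maxima of $J_2^\eta$ over these schemes are strictly ordered. By compactness, the unconstrained maxima of $TJ_1+J_2^\eta$ are strictly ordered for large $T$.

This functional is the expectation of a convex function of finitely many likelihood ratios. That function is an increasing limit of maxima of finitely many affine functions. By monotone convergence, the three optimal values converge, so one approximation preserves the strict order. Since $L_0=1$, it has the form (2). ∎

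### G Proof of Theorem 5

The constant density lies in the relative interior of $\mathcal Z_a$, so the concave envelope of $f$ has a supergradient there. Hence there are centred scalar functions $s_a$ such that

$$
\Gamma:=D+y-f\ge0\quad\text{on }\mathcal Z .
$$

A mechanism is a maximizer exactly when $\int\Gamma\,d\nu=0$. In particular, $y=f-D$ on $\mathcal V$. Apply Theorem 1 with these functions and $g=1$. The log likelihood ratio $\mathcal L_n$ of $P$ to $Q$ satisfies

$$
\frac{\mathcal L_n-nD}{\sqrt n}=S_n-\sqrt n\int\Gamma\,d\mu_n .\tag{12}
$$

Since $S_n$ is tight, along any convergent subsequence we have

$$
\limsup P(\mathcal L_n\ge nD+x\sqrt n)\le P(\Omega_0,\ X_1\ge x).\tag{13}
$$

*The control problem.* We claim that

$$
P(\Omega_0,\ X_1>x)\le1-F_{\mathsf m}(x),\tag{14}
$$

with equality for a scheme satisfying $P(\Omega_0)=1$. In model N this follows from conditional normality.

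For models S and F, use the convention of Appendix D. Put

$$
u(t,x)=G_{\sqrt{V_0},\sqrt{V_1}}(x/\sqrt t),\qquad w(v,t,x)=Eu(t,x-\sqrt v\,\xi).
$$

For $t>0$, the function $u$ is $C^{1,2}$, convex for $x<0$ and concave for $x>0$. Differentiation gives

$$
\partial_tu=\tfrac12\min_j\big(V_j\,\partial_{xx}u\big),\qquad \partial_vw=\tfrac12\partial_{xx}w .
$$

By Lemma 2 and Itô's formula,

$$
w\big((V_c-\tau_t)^+,\ 1-p_t-q_t,\ x-X_t\big)
$$

is a submartingale with values in $[0,1]$ until $p+q$ reaches one. Stop it there at its limit. It starts at $F_{\mathsf m}(x)$ and ends at zero on $\Omega_0\cap\{X_1>x\}$. This proves (14).

For equality, use (11), increasing $p$ when $X<x$ and $q$ otherwise. In the second phase, $X$ is an oscillating Brownian motion, which exists and has atomless marginals (Keilson and Wellner 1978). The process above is then a martingale, so $P(X_1\le x)=F_{\mathsf m}(x)$.

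*The error probability.* Every level-$\alpha$ test has type II error at least $e^{-t}\big(P(\mathcal L_n\le t)-\alpha\big)$. Take $t=nD+x\sqrt n$ with $F_{\mathsf m}(x)>\alpha$. By (13), (14) and continuity of $F_{\mathsf m}$, we get $-\log\beta_n^{\mathsf m}\le t+O(1)$.

If instead $F_{\mathsf m}(x)<\alpha$, implement the optimal scheme with all final states in $\mathcal V$. The last term of (12) vanishes. Accepting when $\mathcal L_n>t$ then has level at most $\alpha$ for large $n$, and type II error at most $e^{-t}$. Since $F_{\mathsf m}$ is continuous and strictly increasing, the expansion follows.

*Strictness.* The inequality $F_{\rm S}<F_{\rm N}$ follows from the formulas. Suppose $V_c>0$, and put $\bar w(t,x)=w(tV_c,t,x)$ with the quantities of model F. Since $\partial_{xx}u$ takes both signs and $V_0\ne V_1$,

$$
\partial_t\bar w=\tfrac12V_c\,\partial_{xx}\bar w+\tfrac12E\min_j\big(V_j\,\partial_{xx}u\big)<\tfrac12\min_j\big(\sigma_j^2\,\partial_{xx}\bar w\big).
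$$

Along the optimal sequential scheme, $\bar w(1-t,x-X_t)$ therefore has strictly positive drift. Hence $F_{\rm F}(x)=\bar w(1,x)<P(X_1\le x)=F_{\rm S}(x)$. ∎

### H Proof of Corollary 2

The hexagon has vertices $au_x$ and $-bu_x$, where

$$
a=\frac{\lambda-1}{\lambda+2},\qquad b=\frac{\lambda-1}{2\lambda+1},\qquad b<a<2b .
$$

The five mechanisms of Appendix F have matrices $ab\,u_xu_x^\top$, $\frac{a^2}2I$ and $\frac{b^2}2I$.

Let $e$ be a unit vector at the acute angle $\phi$ to $u_1$ given by $\cos^2\phi=a/(2b)$. Then $\sin^2\phi=3/(2(\lambda+2))$, and $\lambda>4$ gives $\phi<30^\circ$. In direction $e$, the first binary response and the ternary response both have information $a^2/2$. The other three have less.

We must also exclude maximizers with mass away from the vertices. Splitting such mass among all vertices of its face preserves optimality, by convexity. That face must therefore be an edge joining $-bu_1$ to $au_2$ or $au_3$. Since $\tan^2\phi=(2b-a)/a$, the function $e^\top y$ is constant on such an edge only if $\tan\phi=\sqrt3$, which is false. The split would thus be a strict improvement.

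So $(e^\top y)^2$ has a two-way tie. Take $g=\sqrt2\,e/a$. The ternary residual puts mass $1/3$ on each of $au_2$ and $au_3$, which gives $\rho=\sin^2\phi$. The vectors $C(\nu_0)g$ and $C(\nu_1)g$ are parallel to $u_1$ and $e$ respectively, so (4) is solvable for every $\kappa$.

For Theorem 5, take $Q=P_{te}$ with small $t>0$, and let the angle of $e$ vary near $\phi$. Then $f=-\log(1+t\,e^\top y)$, and

$$
\int f\,d\nu=\tfrac12t^2e^\top C(\nu)e+O(t^3).
$$

By the intermediate value theorem, the same two mechanisms tie at an angle $\phi_t\to\phi$. The preceding arguments show that this is a two-way tie. Since $f-D=-t\,e^\top y+O(t^2)$, the quantities $V_0,V_1,V_c$ are positive for small $t$.

Finally, Taylor expansion gives

$$
\sigma_j^2=2D-\tfrac13t^3\int(e^\top y)^3d\nu_j+O(t^4).
$$

At angle $\phi$, the two third moments differ by

$$
ab(a-b)\cos^3\phi-\frac{a^3}4\cos3\phi=\frac{a^2\cos\phi}{4b}(2a-b)(2b-a)>0 .
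$$

Hence $\sigma_0<\sigma_1$ for small $t$, as required. ∎
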